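# Sandwiching Random Designs of Large Index between Erdős–Rényi Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $k>t\ge1$. We couple a uniformly random simple $t$-$(n,k,\lambda)$ design with two Erdős–Rényi hypergraphs so that, with high probability, it contains the first and is contained in the second. If the index $\lambda$ is admissible, exceeds a large constant times $\log n$, and is at most half its maximal value, then the two hypergraphs have mean $t$-degrees $\lambda-O(\sqrt{\lambda\log n})$ and $\lambda+O(\sqrt{\lambda\log n}+\log^2n)$. This proves the analogue for designs of the Kim–Vu sandwich conjecture when $\lambda\gg\log^2n$, with a width of optimal order when $\lambda\ge\log^3n$. The coupling extends to non-uniform and inhomogeneous models with bounded hyperedge sizes and balanced probabilities, conditioned on any admissible array of $t$-degrees near its mean.

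**Keywords:** codegrees; Erdős–Rényi hypergraphs; random designs; sandwich coupling; spread measures

## 1 Introduction

Data on group interactions are often reduced to counts, such as the number of groups containing each individual or each pair of individuals. In a hypergraph these are the vertex degrees and the entries of the weighted adjacency matrix. More generally, the *$t$-degree* of a set of $t$ vertices is the number of hyperedges containing it.

Two null models are natural. In the first, hyperedges appear independently. In the second, the same hypergraph is conditioned on all of its $t$-degrees. The uniformly random design is the most symmetric instance of the second model.

Zhu, Xu and Reinert [24] study the first model. They give Poisson and normal approximations for a sample of vertex degrees, and suggest reading departures from these as a sign of dependence between hyperedges. Here we ask how much dependence the degrees can account for. If every $t$-degree is prescribed exactly, how far is the hypergraph from having independent hyperedges? We show that, for sufficiently large degrees, the two models are close in the order of inclusion.

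For graphs this is the sandwich conjecture of Kim and Vu [18]: a random $d$-regular graph with $d\gg\log n$ lies between two Bernoulli random graphs of mean degree $(1\pm o(1))d$. Gao, Isaev and McKay [9] proved it for $d\gg\log^4n$, and Behague, Il'kovič and Montgomery [4] proved it in full. Dudek, Frieze, Ruciński and Šileikis [5] obtained the lower inclusion for regular uniform hypergraphs. All these results concern $t=1$.

We are not aware of such a coupling, in either direction, for $t\ge2$. In that case even the existence of designs is a deep theorem [16, 10]. Random Steiner systems have been studied by comparing part of the system with a random greedy process; see Kwan [20] and, recently, Hou and Zhang [13]. Kuperberg, Lovett and Peled [19] proved a local limit theorem for $t$-degrees. It allows $k$ and $t$ to grow, but requires $\lambda\ge(cn/t)^{ct}$, and so says nothing about triple systems, for example.

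Our coupling covers all fixed $k>t$. Its lower half has optimal order from $\lambda\asymp\log n$ onwards. Its upper half is asymptotically tight only for $\lambda\gg\log^2n$, which is one logarithm short of the range known for graphs.

The proof has three parts.

1. We estimate conditional hyperedge probabilities by Fourier inversion at a maximum entropy tilt, as in [3, 19]. Isaev and McKay [14] pointed out for graphs that, at low density, the integral oscillates too much to be bounded by absolute values. We construct a complex contour on which the integrand is essentially positive. Contour deformation is a familiar remedy for sign problems in physics [1]. We control the tails by a discrete form of Ekeland's variational principle [6].
2. We reveal the hyperedges in random order, as in [18, 5, 9], until the remaining $t$-degrees have order $\log n$.
3. The same contour bounds the probability that the remainder contains any given set of hyperedges, however large. A coupling form of the spread lemma [2, 8, 21, 22] then embeds the remainder. This avoids counting designs inside a sparse hypergraph.

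Section 2 sets up the models. Section 3 states the results and gives applications, and Section 4 discusses their limitations. The proofs are collected in the appendix.

## 2 Preliminaries

Fix integers $1\le t<K$ and a non-empty set $\mathcal K\subseteq\{t+1,\dots,K\}$ of hyperedge sizes. Let $\mathcal E$ be the family of subsets of $[n]$ with size in $\mathcal K$. A hypergraph is a subset $G\subseteq\mathcal E$. Let $\mathcal T$ be the family of $t$-subsets of $[n]$, and put $N=\binom nt$. The array $Y(G)$ of $t$-degrees is given by
$$Y_T(G)=|\{e\in G:T\subset e\}|,\qquad T\in\mathcal T .$$
For $e\in\mathcal E$ we write $D_e=\binom{n-t}{|e|-t}$.

**Definition 1.** For $p=(p_e)_{e\in\mathcal E}$, the model $\mathbb G(p)$ contains each $e$ independently with probability $p_e$, values outside $[0,1]$ being truncated. For $\alpha\in(0,1/2]$, we call $p$ *$(\alpha,\lambda)$-balanced* if
$$\frac{\alpha\lambda}{D_e}\le p_e\le\min\Big\{\frac{\lambda}{\alpha D_e},\,1-\alpha\Big\}\qquad\text{for all }e\in\mathcal E. \tag{1}$$

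Under (1) all mean $t$-degrees have order $\lambda$. If $p_e$ depends only on $|e|$, then $\mathbb G(p)$ is a non-uniform Erdős–Rényi hypergraph as in [24]. We write $\mathbb G^{(k)}_{n,q}$ for the $k$-uniform model with constant probability $q$.

**Definition 2.** An array $y\in\mathbb Z^{\mathcal T}$ is *admissible* if it is an integer combination of the arrays $Y(\{e\})$, $e\in\mathcal E$. We write $\mathbb G(p\mid y)$ for $\mathbb G(p)$ conditioned on $Y=y$, whenever this event has positive probability.

A *simple $t$-$(n,k,\lambda)$ design* is a $k$-uniform hypergraph all of whose $t$-degrees equal $\lambda$. Let $\mathcal K=\{k\}$ and $n\ge k+t$. By a theorem of Graver and Jurkat [12] and Wilson [23], the constant array $\lambda$ is admissible if and only if
$$\binom{k-i}{t-i}\ \text{ divides }\ \lambda\binom{n-i}{t-i}\qquad\text{for }0\le i\le t. \tag{2}$$
For designs we abbreviate $D=\binom{n-t}{k-t}$, which is the maximal index.

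## 3 Comparison Results for Hypergraphs with Given $t$-Degrees

**Theorem 1.** *Fix $t$, $\mathcal K$, $\alpha$ and $A\ge1$. There are constants $C_0$ and $C$ with the following property. Let $n\ge C_0$ and $\lambda\ge C_0\log n$, let $p$ be $(\alpha,\lambda)$-balanced, and let $y$ be admissible with*
$$\max_{T\in\mathcal T}\Big|y_T-\sum_{e\supset T}p_e\Big|\le A\sqrt{\lambda\log n}. \tag{3}$$
*Put*
$$\varepsilon_-=C\sqrt{\frac{\log n}{\lambda}},\qquad \varepsilon_+=C\Big(\sqrt{\frac{\log n}{\lambda}}+\frac{\log^2n}{\lambda}\Big).$$
*Then $\mathbb G(p\mid y)$ is well defined, and there is a coupling of $R\sim\mathbb G(p\mid y)$, $G^-\sim\mathbb G((1-\varepsilon_-)p)$ and $G^+\sim\mathbb G((1+\varepsilon_+)p)$ such that*
$$\mathbb P(G^-\subseteq R\subseteq G^+)\ge1-n^{-A}.$$

**Corollary 1.** *Fix $k>t\ge1$ and $A\ge1$. There are constants $C_0$ and $C$ such that the following holds for $n\ge C_0$. Suppose that $\lambda$ satisfies (2) and that $\lambda_*=\min\{\lambda,D-\lambda\}\ge C_0\log n$. Then a uniformly random simple $t$-$(n,k,\lambda)$ design $R$ can be coupled so that*
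$$\mathbb G^{(k)}_{n,q_-}\subseteq R\subseteq\mathbb G^{(k)}_{n,q_+},\qquad q_\pm=\frac{\lambda\pm C\big(\sqrt{\lambda_*\log n}+\log^2n\big)}{D},$$
*with probability at least $1-n^{-A}$. If $\lambda\le D/2$, the term $\log^2n$ can be omitted from $q_-$.*

The square-root term cannot be improved.

**Proposition 1.** *Fix $k>t\ge1$. There is $c>0$ such that, if $\log n\le\lambda\le D/2$ and $|qD-\lambda|\le c\sqrt{\lambda\log n}$, then with probability tending to one $\mathbb G^{(k)}_{n,q}$ neither contains nor is contained in a simple $t$-$(n,k,\lambda)$ design.*

Thus, for $\lambda\le D/2$, the lower inclusion in Corollary 1 has optimal order throughout its range, and the upper inclusion has optimal order for $\lambda\ge\log^3n$. We also obtain a sharp threshold for the appearance of designs.

**Corollary 2.** *Fix $k>t\ge1$ and $\gamma>0$. Let $\lambda\le D/2$ satisfy (2), with $\lambda/\log^2n\to\infty$. The probability that $\mathbb G^{(k)}_{n,q}$ contains a simple $t$-$(n,k,\lambda)$ design tends to one if $qD\ge(1+\gamma)\lambda$, and to zero if $qD\le(1-\gamma)\lambda$.*

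### 3.1 Probabilities of configurations

For $S\subseteq\mathcal E$ write $p^S=\prod_{e\in S}p_e$.

**Theorem 2.** *Fix $\gamma\in(0,1/2]$ and make the assumptions of Theorem 1, with $C_0$ depending also on $\gamma$. Let $R\sim\mathbb G(p\mid y)$.*

*(a) Uniformly over sets $S\subseteq\mathcal E$ of bounded size, $\mathbb P(S\subseteq R)=\big(1+O(\sqrt{\log n/\lambda})\big)p^S$.*

*(b) For every $S\subseteq\mathcal E$, of any size, $\mathbb P(S\subseteq R)\le\prod_{e\in S}(1+\gamma+Cp_e)\,p_e$.*

**Example 1.**

1. Take $t=2$ and $p_e=c_{|e|}\lambda/D_e\le1/2$, with fixed $c_3,\dots,c_K>0$ and $\lambda\gg\log^2n$. By Bernstein's inequality, the weighted adjacency matrix satisfies (3) with high probability when $A$ is large. Conditionally on this entire matrix, the hypergraph then lies between two versions of the same model with probabilities $(1\pm o(1))p_e$.
2. For $n\equiv1,3\pmod 6$ and a large constant $C'$, the hypergraph $\mathbb G^{(3)}_{n,C'\log n/n}$ contains a Steiner triple system with high probability [15, 17]. By Corollary 1, so does a random simple triple system on $n$ points of index $\lambda\in[C''\log n,(n-2)/2]$, for a large constant $C''$.

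**Example 2** (Application: a conditional test of fit). Suppose that we test an observed $k$-uniform hypergraph against the Erdős–Rényi model, conditionally on its $t$-degrees $y$. The conditional law does not depend on the unknown hyperedge probability. We may therefore apply Theorem 1 with the fitted probability, provided its assumptions hold for that value. For every increasing statistic $f$, such as a motif count, and every $x$,
$$\mathbb P(f(G^-)\ge x)-n^{-A}\le\mathbb P(f(R)\ge x)\le\mathbb P(f(G^+)\ge x)+n^{-A}.$$
The conditional $p$-value is thus bracketed by probabilities for independent hyperedges.

## 4 Discussion and Future Work

In the range $\lambda\gg\log^2n$, prescribing all $t$-degrees near their means affects monotone properties no more than a small change of density does.

The term $\log^2n$ is a product of two logarithms. The Fourier estimates stop when the remaining degrees have order $\log n$, and embedding the remainder takes order $\log n$ rounds. We expect that the term can be replaced by $\log n$, but have not proved this. Designs of bounded index, including Steiner systems, are not covered.

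The hyperedge sizes are bounded and the constants are not explicit. The coupling also does not provide an efficient sampler. Each of these points would merit further work.

## Appendix A: Technical Proofs

Unless stated otherwise, $c$, $C$ and implied constants depend only on $t$, $\mathcal K$ and $\alpha$, and $n$ is sufficiently large. For $\theta\in\mathbb C^{\mathcal T}$ put $\theta(e)=\sum_{T\subset e}\theta_T$. For real $x$, let $\langle x\rangle$ be the distance from $x$ to $2\pi\mathbb Z$. Row and column sums of a matrix always refer to absolute values.

### A.1 The main estimate, and proof of Theorem 2

While revealing a hypergraph we meet models in which some hyperedges are forbidden. We need the available ones to be well distributed. For $J\subseteq[n]$ let $\mathcal T_J=\{T\in\mathcal T:T\supseteq J\}$. For $B\subseteq\mathcal E$ and real $\theta$, put
$$M^B_J(\theta)=\sum_{k\in\mathcal K,\ k\ge|J|}\binom{n-|J|}{k-|J|}^{-1}\sum_{e\in B,\ |e|=k,\ e\supseteq J}\langle\theta(e)\rangle^2,\qquad M_J=M_J^{\mathcal E}.$$
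For $j=|J|\le t$, the identity $\binom{n-j}{k-j}\binom{k-j}{t-j}=\binom{n-j}{t-j}\binom{n-t}{k-t}$ gives
$$\sum_{e\in B,\ e\supseteq J}\frac{\langle\theta(e)\rangle^2}{D_e}\asymp|\mathcal T_J|\,M_J^B(\theta). \tag{4}$$

Call $B$ an *$\alpha$-sampler* if
$$M_J^B(\psi)\ge\alpha M_J(\psi)-n^{-1/4}$$
whenever $|J|\le t$ and $\psi\in\mathbb R^{\mathcal T}$ is supported on $\mathcal T_J$. The set $\mathcal E$ is an $\alpha$-sampler, and so is any superset of an $\alpha$-sampler.

**Lemma 1.** *If $B$ contains each $e\in\mathcal E$ independently with probability $\alpha$, then $B$ is an $\alpha$-sampler with probability at least $1-\exp(-c\sqrt n)$.*

*Proof.* Fix $J$ with $j=|J|\le t$. Modulo $2\pi$, the vectors supported on $\mathcal T_J$ have a $1/n$-net in the sup norm with at most $\exp(Cn^{t-j}\log n)$ points. Passing to the net changes $M_J$ and $M_J^B$ by $O(1/n)$.

For fixed $\psi$ we have $\mathbb EM_J^B(\psi)=\alpha M_J(\psi)$, and each average in $M_J^B$ has at least $cn^{t+1-j}$ bounded independent terms. By Hoeffding's inequality, a deviation of $n^{-1/4}/2$ has probability at most $2\exp(-cn^{t-j+1/2})$. A union bound over the net and over $J$ completes the proof. ∎

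We consider the following hypothesis on $p\in[0,1]^{\mathcal E}$ and a scale $\mu>0$:

**(H)** $p_e\le\min\{\mu/(\alpha D_e),1-\alpha\}$ for all $e$, and $B=\{e:p_e\ge\alpha\mu/D_e\}$ is an $\alpha$-sampler.

It implies that $\sum_{e\supset T}p_e\le C\mu$. Since a sampler is non-empty, it also implies that $\mu\le n^K$.

**Proposition 2.** *For $\gamma\in(0,1/2]$ there are $c_1,C_1>0$, depending on $t,\mathcal K,\alpha,\gamma$, with the following property. Assume (H), with $n\ge C_1$ and $\mu\ge C_1\log n$. Let $y$ be admissible with $\delta:=\|y-\mathbb EY\|_\infty/\mu\le c_1$. Then $\mathbb P(Y=y)>0$, and $R\sim\mathbb G(p\mid y)$ satisfies, for all $S\subseteq\mathcal E$,*
$$\mathbb P(S\subseteq R)=\Big(1+O_{|S|,\gamma}\big(\delta+\sqrt{\log n/\mu}\big)\Big)p^S, \tag{5}$$
$$\mathbb P(S\subseteq R)\le\prod_{e\in S}(1+\gamma+Cp_e)\,p_e. \tag{6}$$

Theorem 2 is the case $\mu=\lambda$, $B=\mathcal E$. We prove Proposition 2 in Sections A.2–A.4.

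### A.2 Approximate minimisers

Put
$$\Lambda^\perp=\{\theta\in\mathbb R^{\mathcal T}:\theta(e)\in2\pi\mathbb Z\text{ for all }e\in\mathcal E\}.$$
Let $d(\theta)\le\pi$ be the sup-norm distance from $\theta$ to $\Lambda^\perp$.

By Gottlieb's theorem [11], the square inclusion matrix of $t$-subsets against $k$-subsets of a $(k+t)$-set is invertible. Clearing denominators gives a positive integer $L=O(1)$ such that every $L\theta_T$ is a combination of $O(1)$ of the numbers $\theta(e)$, with bounded integer coefficients. This is the local decodability used in [19]. In particular, $\Lambda^\perp\subseteq(2\pi/L)\mathbb Z^{\mathcal T}$.

**Lemma 2.** *Let $B$ be an $\alpha$-sampler, let $a\ge1$ and $\kappa\ge0$, and let $\theta\in\mathbb R^{\mathcal T}$. Suppose that*
$$M_J^B(\theta)\le aM_J(\theta')+\kappa \tag{7}$$
*whenever $|J|\le t$, the vector $\theta'-\theta$ is supported on $\mathcal T_J$, and $\|\theta'\|_\infty\le2^t\|\theta\|_\infty$. Then $d(\theta)\le C(\kappa+n^{-1/4})^{1/2}$, where $C$ depends also on $a$.*

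*Proof.* Put $\eta=\kappa+n^{-1/4}$. We show by induction on $j=|J|\le K$ that $M_J(\theta)\le C\eta$. The argument uses the octahedral relations of design theory [12].

Write $J=\{a_1,\dots,a_j\}$, and choose distinct $b_1,\dots,b_j\notin J$ uniformly at random. For $Q\subseteq[j]$, let $\sigma_Q$ be the product of the transpositions $(a_i\,b_i)$, $i\in Q$. Define
$$\psi_T=\mathbb 1(T\supseteq J)\sum_{Q\subseteq[j]}(-1)^{|Q|}\theta_{\sigma_QT},\qquad\theta'=\theta-\psi .$$
Then $\|\theta'\|_\infty\le2^t\|\theta\|_\infty$.

Suppose that $e\supseteq J$ avoids all the $b_i$. If $T\subset e$ omits some $a_i$, then $\sigma_QT$ does not depend on whether $i\in Q$, so the alternating sum for $T$ vanishes. Hence $\psi(e)=\sum_Q(-1)^{|Q|}\theta(\sigma_Qe)$, that is,
$$\theta'(e)=-\sum_{Q\ne\emptyset}(-1)^{|Q|}\theta(\sigma_Qe).$$

A uniformly random $k$-set $e\supseteq J$ avoids the $b_i$ with probability $1-O(1/n)$. Given this, $\sigma_Qe$ is uniform among the $k$-sets which meet $J$ exactly in $\{a_i:i\notin Q\}$. These form a proportion $1-O(1/n)$ of the $k$-sets containing that subset. By the induction hypothesis, some choice of the $b_i$ therefore gives $M_J(\theta')\le C\eta$. For $j=0$ this holds because $\theta'=0$.

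If $j>t$, then $\psi=0$ and the inductive step is complete. If $j\le t$, then (7) gives $M_J^B(\theta)\le C\eta$, so
$$M_J^B(\psi)\le2M_J^B(\theta)+2M_J(\theta')\le C\eta .$$
As $B$ is a sampler, $M_J(\psi)\le C\eta$. Thus $M_J(\theta)\le2M_J(\psi)+2M_J(\theta')\le C\eta$, which completes the induction.

Taking $J=e$ gives $\langle\theta(e)\rangle\le C\sqrt\eta$ for all $e$, and hence $\langle L\theta_T\rangle\le C\sqrt\eta$ for all $T$. So $\theta$ is within $C\sqrt\eta$ of some $\theta^0\in(2\pi/L)\mathbb Z^{\mathcal T}$. Each $\theta^0(e)$ is a multiple of $2\pi/L$ with $\langle\theta^0(e)\rangle\le C\sqrt\eta$. If $\eta$ is below a small constant, this forces $\theta^0\in\Lambda^\perp$. Otherwise the assertion follows from $d(\theta)\le\pi$. ∎

**Lemma 3.** *Under (H), the matrix $V=\mu^{-1}\operatorname{Cov}(Y)$ is positive definite, and the row and column sums of $V$ and $V^{-1}$ are at most $C$.*

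*Proof.* We have $\theta^\top V\theta=\mu^{-1}\sum_ep_e(1-p_e)\theta(e)^2$, and the bound on $V$ follows from (H).

Let $\|\theta\|_\infty=c_0:=\pi/(2^{t+K}L)$, so that $d(\theta)=c_0$. For $\theta'$ as in Lemma 2, all $\theta(e)$ and $\theta'(e)$ lie in $[-\pi,\pi]$. By convexity,
$$\theta^\top V\theta\le\theta'^\top V\theta'+2\|V\theta\|_\infty\|\theta-\theta'\|_1 .$$
The terms with $e\not\supseteq J$ cancel, and $\|\theta-\theta'\|_1\le C|\mathcal T_J|$. By (H) and (4), condition (7) holds with $a=C$ and $\kappa=C\|V\theta\|_\infty$. Lemma 2 now gives $\|V\theta\|_\infty\ge c$. The assertion follows by homogeneity and the symmetry of $V$. ∎

### A.3 A complex change of variables

The characteristic function of $Y-\mathbb EY$ is the entire function
$$\phi(z)=\prod_{e}\chi_e(z(e)),\qquad\chi_e(x)=(1-p_e)\mathrm e^{-ip_ex}+p_e\mathrm e^{i(1-p_e)x}.$$
For $|x|\le1/4$ we have $\log\chi_e(x)=O(p_e)$. Cauchy's estimates therefore give, near zero,
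$$-\mu^{-1}\log\phi(z)=\tfrac12z^\top Vz+u(z),\qquad u(z)=\mu^{-1}\sum_ep_e\sum_{l\ge3}c_{e,l}\,z(e)^l,\quad|c_{e,l}|\le C^l. \tag{8}$$

The next lemma turns $\phi(z)\,dz$ into a Gaussian form, up to a small relative error, on a cube of constant size. Put $m=\lceil3K\log_2n\rceil$, and write $v'$ for the Jacobian matrix of a map $v$.

**Lemma 4.** *There are $\rho_0,C>0$ such that the following holds. Assume (H), $\rho\le\rho_0$ and $\mu\ge Cm/\rho^2$. Then there are a polynomial map $v:\mathbb C^{\mathcal T}\to\mathbb C^{\mathcal T}$ and a complex number $\zeta\ne0$ such that $\|v(0)\|_\infty\le Cm/\mu$ and, for $\|x\|_\infty\le\rho/2$:*

*(i) $\|v(x)\|_\infty\le C\rho^2$, and the row and column sums of $v'(x)$ are at most $C\rho$;*

*(ii) for each $T$, the absolute values of the entries of $\partial_Tv'(x)$ sum to at most $Cm$;*

*(iii) $\phi(x+v(x))\det(I+v'(x))=\zeta\exp(-\tfrac\mu2x^\top Vx)\,\big(1+O(1/\mu)\big)$.*

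*Proof.* For a power series $f=\sum_\nu f_\nu x^\nu$, put
$$|f|_\rho=\sum_\nu|f_\nu|\rho^{|\nu|},\qquad\|f\|=\max_T|\partial_Tf|_\rho .$$
The first norm is submultiplicative and bounds $|f(x)|$ for $\|x\|_\infty\le\rho$. Let $\mathcal N=x\cdot\nabla$, which multiplies each monomial by its degree. Then
$$\sum_T|\partial_Tf|_\rho=\rho^{-1}|\mathcal Nf|_\rho. \tag{9}$$

Let $\mathcal P$ be the space of complex polynomials of degree at most $m$ without constant term. Let $\Pi$ be truncation onto $\mathcal P$; it does not increase $\|\cdot\|$. For $f\in\mathcal P$ define
$$w=\mathcal N^{-1}f,\qquad v=-V^{-1}\nabla w,\qquad\text{so that}\quad x^\top Vv=-f .$$
If $\|f\|\le b$, then (9) gives, for each $T$,
$$|\partial_Tw|_\rho\le b,\qquad\sum_{T'}|\partial_{T'}\partial_Tw|_\rho\le\frac b\rho,\qquad\sum_{T',T''}|\partial_{T''}\partial_{T'}\partial_Tw|_\rho\le\frac{mb}{\rho^2}.$$
Measure all entries in $|\cdot|_\rho$. Lemma 3 then yields
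$$|v_T|_\rho\le Cb,\qquad\text{row and column sums of }v'\le\frac{Cb}\rho,\qquad\text{sum of all entries of }\partial_Tv'\le\frac{Cmb}{\rho^2}. \tag{10}$$

Suppose that $b\le c\rho$, so that $|v_T|_\rho\le\rho$ and the row and column sums of $v'$ are at most $1/2$. For small $\rho_0$ the series
$$\Omega[f]=\tfrac12v^\top Vv+u(x+v)-\mu^{-1}\operatorname{tr}\log(I+v')$$
converges in $|\cdot|_\rho$ and depends continuously on $f$. Its derivatives are
$$\partial_T\Omega[f]=(\partial_Tv)^\top Vv+\sum_{T'}(\partial_{T'}u)(x+v)\big(\mathbb 1(T'=T)+\partial_Tv_{T'}\big)-\mu^{-1}\operatorname{tr}\big[(I+v')^{-1}\partial_Tv'\big].$$
By (8) and (H), $|(\partial_{T'}u)(x+v)|_\rho\le C\rho^2$. The entries of $(I+v')^{-1}$ have norm at most $2$. With (10) we obtain, for a constant $C_2$,
$$\|\Omega[f]\|\le C_2\Big(\frac{b^2}\rho+\rho^2+\frac{mb}{\mu\rho^2}\Big).$$

Take $b=3C_2\rho^2$. The right-hand side is at most $b$ when $\rho_0$ is small and $\mu\ge3C_2m/\rho^2$. By Brouwer's fixed point theorem, some $f\in\mathcal P$ with $\|f\|\le b$ satisfies $f=\Pi\Omega[f]$. Fix this $f$. Then (10) gives (i) and (ii).

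By (8) and the identity $x^\top Vv=-f$,
$$-\mu^{-1}\log\big[\phi(x+v)\det(I+v')\big]=\tfrac12x^\top Vx+\Omega[f](0)+r(x), \tag{11}$$
where $r$ consists of the terms of $\Omega[f]$ of degree greater than $m$. By (9), $|r|_\rho\le\rho Nb$. Hence for $\|x\|_\infty\le\rho/2$,
$$\mu|r(x)|\le\mu2^{-m}\rho Nb\le n^{-K}\le1/\mu .$$
This proves (iii).

Finally, the gradient of (11) vanishes at $x=0$. With (i) and (ii), this gives
$$\|Vv(0)+\nabla u(v(0))\|_\infty\le Cm/\mu .$$
Since $\|\nabla u(v(0))\|_\infty\le C\rho^2\|v(0)\|_\infty$, Lemma 3 gives $\|v(0)\|_\infty\le Cm/\mu$. ∎

### A.4 Proof of Proposition 2

**Step 1: reduction to $y=\mathbb EY$.** For $\beta\in\mathbb R^{\mathcal T}$, replace $p_e$ by
$$\frac{p_e\mathrm e^{\beta(e)}}{1-p_e+p_e\mathrm e^{\beta(e)}}.$$
This changes neither the support of $Y$ nor the conditional law given $Y$. For $\|\beta\|_\infty\le1$, the new mean is $\bar y(\beta)=\mathbb EY+\mu V\beta+O(\mu\|\beta\|_\infty^2)$ in the sup norm.

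By Lemma 3, the map $\beta\mapsto\beta+(\mu V)^{-1}(y-\bar y(\beta))$ sends a cube $\|\beta\|_\infty\le C\delta$ into itself when $c_1$ is small. At a fixed point, $\bar y(\beta)=y$. The new probabilities are $(1+O(\delta))p_e$ and satisfy (H) with $\alpha/2$. It therefore suffices to treat the case $y=\mathbb EY$, with $\gamma/2$ in place of $\gamma$.

Below, $\rho$ is a small constant, chosen in terms of $t,\mathcal K,\alpha,\gamma$, and $C_1$ is large in terms of $\rho$. The constants $c$ and $C$ do not depend on $\rho$.

**Step 2: the contour.** For $G\sim\mathbb G(p)$ and $S\subseteq\mathcal E$, put
$$\phi_S(z)=\mathbb E\big[\mathbb 1(S\subseteq G)\,\mathrm e^{iz\cdot(Y-y)}\big]=\prod_{e\notin S}\chi_e(z(e))\prod_{e\in S}p_e\mathrm e^{i(1-p_e)z(e)} .$$
Since $y$ is admissible, this is a $\Lambda^\perp$-periodic trigonometric polynomial.

Choose a smooth $2\pi/L$-periodic function $\tau$ with $\tau(x)=x$ for $|x|\le\rho/4$, and with $|\tau|\le\rho/2$, $|\tau'|\le C$ and $|\tau''|\le C/\rho$. Define
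$$h(\theta)=v\big((\tau(\theta_T))_{T\in\mathcal T}\big),\qquad\theta\in\mathbb R^{\mathcal T}.$$
Then $h$ is $\Lambda^\perp$-periodic. By Lemma 4(i), (ii) and the chain rule,
$$\|h\|_\infty\le C\rho^2,\qquad\text{row and column sums of }h'\le C\rho,\qquad|\partial_T\log\det(I+h')|\le Cm. \tag{12}$$

The form $\phi_S(z)\,dz$ is closed on $(\mathbb C/2\pi\mathbb Z)^{\mathcal T}$, and $\theta\mapsto\theta+h(\theta)$ is homotopic to the inclusion of the real torus. Fourier inversion and Stokes' theorem give
$$\mathbb P(S\subseteq G,\ Y=y)=(2\pi)^{-N}\int\phi_S(\theta+h(\theta))\det(I+h'(\theta))\,d\theta. \tag{13}$$
Here and below, integrals are over $(\mathbb R/2\pi\mathbb Z)^{\mathcal T}$ unless a subset is indicated.

**Step 3: a majorant.** Let $\omega:[0,\infty)\to\mathbb R$ equal $\log$ on $[1/2,\infty)$ and follow the tangent line at $1/2$ on $[0,1/2]$. On the strip $|\operatorname{Im}x|\le1$, put $g_e(x)=-\frac12\omega(|\chi_e(x)|^2)$. Then $g_e$ is $2\pi$-periodic, and $|\chi_e|\le\mathrm e^{-g_e}$, with equality for small $x$.

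The derivative $\omega'$ is bounded and Lipschitz, and $\chi_e'(x)=ip_e(1-p_e)\mathrm e^{-ip_ex}(\mathrm e^{ix}-1)$. Regard $g_e$ as a function of two real variables. Its gradient is then $Cp_e$-Lipschitz, and
$$|g_e|\le Cp_e,\qquad|\nabla g_e(x)|\le Cp_e\big(\langle\operatorname{Re}x\rangle+|\operatorname{Im}x|\big). \tag{14}$$
For real $x$ we have $|\chi_e(x)|^2=1-2p_e(1-p_e)(1-\cos x)$, and so
$$g_e(x)\asymp p_e\langle x\rangle^2,\qquad g_e'(x)=p_e(1-p_e)x+O(p_ex^2). \tag{15}$$

Define the $\Lambda^\perp$-periodic functions
$$\Phi(z)=\mu^{-1}\sum_eg_e(z(e)),\qquad\Psi(\theta)=\Phi(\theta+h(\theta))-\mu^{-1}\log|\det(I+h'(\theta))| .$$
By (12) and (14), the modulus of the integrand in (13) is at most
$$\mathrm e^{-\mu\Psi(\theta)}\prod_{e\in S}p_e\exp(C\rho^2+Cp_e). \tag{16}$$

We also have, for real $\theta$,
$$|\partial_T(\Psi-\Phi)(\theta)|\le C\big(\rho^2+\rho\,d(\theta)\big). \tag{17}$$
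Indeed, moving the argument of $\partial_T\Phi$ from $\theta$ to $\theta+h$ costs $C\rho^2$. All first partial derivatives of $\Phi$ at $\theta+h$ are at most $C(d(\theta)+\rho^2)$, and in the chain rule they are multiplied by a column of $h'$. The determinant contributes $Cm/\mu\le C\rho^2$.

**Step 4: the tails.** Let $\mathcal U=\{\theta:d(\theta)\le\rho/4\}$. We claim that
$$\int_{\mathcal U^c}\mathrm e^{-\mu\Psi}\,d\theta\le\frac1\mu\int_{\mathcal U}\mathrm e^{-\mu\Psi}\,d\theta. \tag{18}$$
Call $\theta$ *stable* if
$$\Psi(\theta)\le\Psi(\theta+\rho^2a)+\rho^4\|a\|_1\qquad\text{for all }a\in\mathbb Z^{\mathcal T}.$$
We first show that every stable $\theta$ lies in $\mathcal U$.

Let $|J|\le t$ and let $\theta'-\theta$ be supported on $\mathcal T_J$. Choose $a$ supported on $\mathcal T_J$, with $\rho^2\|a\|_\infty\le2\pi$, such that $\theta+\rho^2a$ is within $\rho^2$ of $\theta'$ modulo $2\pi$ in each coordinate. In the $\ell_1$ norm, $\Phi$ is $C$-Lipschitz and, by (17), $\Psi-\Phi$ is $C\rho$-Lipschitz. Stability therefore gives
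$$\Phi(\theta)\le\Phi(\theta')+C\rho|\mathcal T_J| .$$
The terms with $e\not\supseteq J$ cancel. By (15), (H) and (4), we obtain $M_J^B(\theta)\le CM_J(\theta')+C\rho$. Lemma 2 then shows that $d:=d(\theta)\le C\sqrt\rho$.

By periodicity, assume that $\|\theta\|_\infty=d$. Apply stability with $a$ equal to plus or minus a unit vector. By (17) and the Lipschitz bound on $\nabla g_e$, this gives $\|\nabla\Phi(\theta)\|_\infty\le C(\rho^2+\rho d)$. By (15), $\nabla\Phi(\theta)=V\theta+O(d^2)$. Lemma 3 now yields
$$d\le C(\rho^2+\rho d+d^2).$$
Since $d\le C\sqrt\rho$, we conclude for small $\rho$ that $d\le C\rho^2\le\rho/4$.

Now take any $\theta\notin\mathcal U$, and let $a$ minimise $\Psi(\theta+\rho^2a)+\rho^4\|a\|_1$ over $\mathbb Z^{\mathcal T}$. A minimiser exists because $\Psi$ is bounded. By the triangle inequality $\theta+\rho^2a$ is stable, so it lies in $\mathcal U$, and $a\ne0$. Hence
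$$\mathrm e^{-\mu\Psi(\theta)}\le\sum_{a\ne0}\mathrm e^{-\mu\rho^4\|a\|_1}\,\mathrm e^{-\mu\Psi(\theta+\rho^2a)}\,\mathbb 1(\theta+\rho^2a\in\mathcal U).$$
Integration gives (18), because for $\mu\ge C_1\log n$,
$$\sum_{a\ne0}\mathrm e^{-\mu\rho^4\|a\|_1}\le\big(1+3\mathrm e^{-\mu\rho^4}\big)^N-1\le1/\mu .$$

**Step 5: conclusion.** The set $\mathcal U$ is a disjoint union of $\Lambda^\perp$-translates of the cube $\|\theta\|_\infty\le\rho/4$, and these contribute equally to (13). On the cube, $h=v$. For $S=\emptyset$ the integrand there has modulus $\mathrm e^{-\mu\Psi}$ and, by Lemma 4(iii), constant argument up to $O(1/\mu)$. Taking the absolute value of (13) and using (18), we obtain
$$\mathbb P(Y=y)=\big(1+O(1/\mu)\big)(2\pi)^{-N}\int\mathrm e^{-\mu\Psi}\,d\theta>0 .$$
Together with (13) and (16), this gives (6) when $\rho$ is small in terms of $\gamma$.

For (5), put $z=\theta+v(\theta)$ on the cube. Then
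$$\frac{\phi_S(z)}{\phi(z)}=\prod_{e\in S}\frac{p_e\mathrm e^{iz(e)}}{1-p_e+p_e\mathrm e^{iz(e)}}=p^S\big(1+O_{|S|}(\|z\|_\infty)\big),$$
and Lemma 4 gives $\|z\|_\infty\le C(\|\theta\|_\infty+m/\mu)$.

By Lemma 3, the coordinates of a centred Gaussian vector with covariance $(\mu V)^{-1}$ have variance at most $C/\mu$. Its expected sup norm, conditionally on lying in the cube, is therefore $O(\sqrt{\log n/\mu})$. By (16) and (18), the set $\mathcal U^c$ contributes $O_{|S|}(p^S/\mu)$ to the conditional probability. With Lemma 4(iii), this proves (5). ∎

### A.5 A coupling form of the spread lemma

The fragmentation argument below comes from [2, 8]. We follow the planting proof of Mossel, Niles-Weed, Sun and Zadik [21] and the entropy viewpoint of Tao [22], keeping track of both marginal laws.

**Lemma 5.** *Let $r\in(0,1/4]^{\mathcal E}$, and let $X\subseteq\mathcal E$ be random with $\mathbb P(S\subseteq X)\le r^S$ for all $S$. For each integer $l\ge0$, there is a coupling of $X$ and $W\sim\mathbb G(1-(1-4r)^l)$ with*
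$$\mathbb E|X\setminus W|\le2^{-l}\,\mathbb E|X| .$$

*Proof.* We use induction on $l$, the case $l=0$ being trivial. Put $q=4r$. Let $W_1\sim\mathbb G(q)$ be independent of $X$, and let $H=X\cup W_1$. The density of the law of $H$ with respect to $\mathbb G(q)$ is
$$Z(H)=\sum_{x\subseteq H}\mathbb P(X=x)/q^x .$$
Thus $\mathbb E\log Z(H)\ge0$, as it is a relative entropy.

Given $(X,W_1)$, draw $X'$ from the conditional law of $X$ given $H$. This law gives each $x\subseteq H$ the mass $\mathbb P(X=x)/(q^xZ(H))$, and $X'$ has the same distribution as $X$. Since $\mathbb P(x\subseteq H\mid X)=q^{x\setminus X}$,
$$\mathbb E\big[Z(H)\,4^{|X\cap X'|}\,\big|\,X\big]=\sum_x\frac{\mathbb P(X'=x)}{r^{X\cap x}}\le\sum_{S\subseteq X}\frac{\mathbb P(S\subseteq X')}{r^S}\le2^{|X|},$$
where the probabilities in the sums are unconditional. Jensen's inequality gives
$$\mathbb E\log Z(H)+(\log4)\,\mathbb E|X\cap X'|\le(\log2)\,\mathbb E|X| .$$
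As $X'\setminus W_1\subseteq X\cap X'$, it follows that $\mathbb E|X'\setminus W_1|\le\frac12\mathbb E|X|$.

The set $X'\setminus W_1$ is contained in $X$, which is independent of $W_1$. Hence, conditionally on $W_1$, it satisfies the hypothesis of the lemma. Apply the case $l-1$ to this conditional law, obtaining a set $W'$. The conditional law of $W'$ does not depend on $W_1$, so the two are independent. The pair $(X',W_1\cup W')$ is the required coupling. ∎

### A.6 Proof of Theorem 1

Put $\varepsilon=\sqrt{\log n/\lambda}\le C_0^{-1/2}$. We use Proposition 2 with $\gamma=1/2$; it shows in particular that $\mathbb G(p\mid y)$ is well defined. Constants may now depend on $A$. Those denoted by $C$ are independent of $C_0$, which is chosen large in terms of them. Those denoted by $C'$ may depend on $C_0$.

**Step 1: revealing the hyperedges.** Let $R\sim\mathbb G(p\mid y)$, and reveal each hyperedge of $R$ at an independent standard exponential time. Let $F_s$ be the set revealed by time $s$. Put
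$$\mu_s=\lambda\mathrm e^{-s},\qquad p_e(s)=\frac{p_e\mathrm e^{-s}}{1-p_e+p_e\mathrm e^{-s}},\qquad\ell_e=\int_0^\infty p_e(s)\,ds=-\log(1-p_e).$$
Then $p_e\mathrm e^{-s}\le p_e(s)\le\min\{p_e,\,p_e\mathrm e^{-s}/\alpha\}$.

As a function of $R\supseteq F$, the likelihood of a history ending in $F_s=F$ is proportional to $\mathrm e^{-s|R\setminus F|}$. Hence, given this history,
$$R\setminus F\sim\mathbb G\big(p^{s,F}\mid y-Y(F)\big),\qquad p_e^{s,F}=p_e(s)\,\mathbb 1(e\notin F). \tag{19}$$
So $(F_s)$ is a Markov process which adds $e$ at rate $\pi_e(s,F_s)$, where $\pi_e(s,F)$ is the probability of $e$ under (19).

**Step 2: the remaining degrees.** Define
$$a_T(s)=y_T-Y_T(F_s),\qquad b_T(s)=\sum_{e\supset T,\ e\notin F_s}p_e(s),$$
and define $s_*\ge0$ by $\mu_{s_*}=C_0\log n$. We claim that, with probability at least $1-n^{-A-1}$,
$$\max_T|a_T(s)-b_T(s)|\le C\sqrt{\mu_s\log n}\qquad\text{for all }s\le s_*. \tag{20}$$

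First fix $T$ and weights $c_e\in[0,1]$, and let $\Xi=\sum_{e\supset T}c_e(\mathbb 1(e\in R)-p_e)$. For $|x|\le\varepsilon$, tilting the law of $R$ by $\mathrm e^{x\Xi}$ gives $\mathbb G(\tilde p\mid y)$ with $\tilde p_e=(1+O(\varepsilon))p_e$. Applying (5) to $\tilde p$, we get
$$\frac{d}{dx}\log\mathbb E\mathrm e^{x\Xi}=O(\lambda\varepsilon),\qquad\text{and so}\qquad\mathbb E\mathrm e^{\pm\varepsilon\Xi}\le n^C .$$
By Markov's inequality, for every $b>0$,
$$\mathbb P\big(|\Xi|>b\sqrt{\lambda\log n}\big)\le2n^{C-b}. \tag{21}$$

Now fix $s\ge0$ with $\mu_s\ge\log n$, and put $\bar y_T=\sum_{e\supset T}p_e$. Each of the following estimates fails with probability at most any prescribed negative power of $n$, if its constant is large enough.

The variable $a_T(s)$ is binomial with parameters $y_T$ and $\mathrm e^{-s}$. Bernstein's inequality and (3) give
$$a_T(s)=\mathrm e^{-s}\bar y_T+O\big(\sqrt{\mu_s\log n}\big).$$

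Given $R$, the sum $\sum_{e\supset T,\,e\in F_s}p_e(s)$ has $y_T$ independent terms, each at most $\mathrm e^{-s}/\alpha$. Hoeffding's inequality, followed by (21) with $c_e=\alpha\mathrm e^sp_e(s)$, shows that this sum equals
$$(1-\mathrm e^{-s})\sum_{e\supset T}p_e\,p_e(s)+O\big(\mathrm e^{-s}\sqrt{\lambda\log n}\big).$$
Since $p_e(s)\big(1-(1-\mathrm e^{-s})p_e\big)=p_e\mathrm e^{-s}$, we also have $b_T(s)=\mathrm e^{-s}\bar y_T+O(\sqrt{\mu_s\log n})$.

Take a union bound over $T$ and over the polynomially many such $s$ in $\lambda^{-1}\mathbb Z$. Both $a_T$ and $b_T$ are non-increasing, and $\mathrm e^{-s}\bar y_T$ changes by $O(1)$ between consecutive grid points. This proves (20).

**Step 3: independent clocks.** Let $(\xi_e)_{e\in\mathcal E}$ be independent standard exponential variables. We use the random time change representation of a Markov jump process [7, Chapter 6]. It constructs $(F_s)_{s\le s_*}$ by adding $e$ at the first time $s$ at which
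$$\int_0^s\pi_e(s',F_{s'})\,ds'=\xi_e .$$
Given all the $\xi_e$, we then draw $R\setminus F_{s_*}$ from (19). The resulting $R$ has law $\mathbb G(p\mid y)$.

The set $B=\{e:\xi_e>2\log(1/\alpha)\}$ contains each $e$ independently with probability $\alpha^2$. Let $\mathcal A$ be the event that $B$ is an $\alpha^2$-sampler and that (20) holds. This event is determined by the $\xi_e$, and Lemma 1 gives $\mathbb P(\mathcal A)\ge1-2n^{-A-1}$.

Work on $\mathcal A$. While $s\le s_*$ and $F_s\cap B=\emptyset$, the probabilities $p^{s,F_s}$ satisfy (H) with $\mu_s$ and $\alpha^2$. The array $y-Y(F_s)$ is admissible, and (20) gives $\delta\le C\sqrt{\log n/\mu_s}\le CC_0^{-1/2}$. So Proposition 2 applies. For $e\notin F_s$, (5) gives
$$|\pi_e(s,F_s)-p_e(s)|\le Cp_e(s)\sqrt{\log n/\mu_s}\le Cp_e\varepsilon\,\mathrm e^{-s/2}. \tag{22}$$

Suppose that some element of $B$ is added by time $s_*$, and let $e$ be the first. Integrating (22) gives
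$$\xi_e\le\ell_e+Cp_e\varepsilon\le2\ell_e\le2\log(1/\alpha),$$
which contradicts $e\in B$. Hence Proposition 2 and (22) apply on all of $[0,s_*]$.

Moreover, $\int_{s_*}^\infty p_e(s)\,ds\le C_0\varepsilon^2p_e/\alpha\le C'\varepsilon p_e$. Therefore, on $\mathcal A$,
$$G_0:=\{e:\xi_e<\ell_e-C'\varepsilon p_e\}\ \subseteq\ F_{s_*}\ \subseteq\ G_1:=\{e:\xi_e\le\ell_e+C'\varepsilon p_e\}.$$
Each of $G_0$ and $G_1$ has independent hyperedges. The probability of $e$ is at least $(1-C'\varepsilon)p_e$ in $G_0$, and at most $(1+C'\varepsilon)p_e$ in $G_1$.

**Step 4: the remainder.** Condition on the $\xi_e$. On $\mathcal A$, the bound (6), applied to (19) at time $s_*$, shows that $X=R\setminus F_{s_*}$ satisfies the hypothesis of Lemma 5 with
$$r_e=C'p_e\frac{\log n}{\lambda}=O\Big(\frac{\log n}{n}\Big).$$
Take $l=\lceil(A+K+1)\log_2n\rceil$. Since $|X|\le n^K$, Lemma 5 provides $W\sim\mathbb G(1-(1-4r)^l)$ which contains $X$ with conditional probability at least $1-n^{-A-1}$. Outside $\mathcal A$, draw $W$ independently from the same law.

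The conditional law of $W$ does not depend on the $\xi_e$, so $W$ is independent of $G_1$. Thus $G_1\cup W$ has independent hyperedges, with probabilities at most
$$\big(1+C'\varepsilon+C'\log^2n/\lambda\big)p_e .$$
With probability at least $1-3n^{-A-1}$ we have $G_0\subseteq R\subseteq G_1\cup W$. Finally, independently deleting hyperedges from $G_0$ and adding hyperedges to $G_1\cup W$ gives $G^-$ and $G^+$ with exactly the stated laws. ∎

### A.7 Proofs of Corollaries 1 and 2 and of Proposition 1

*Proof of Corollary 1.* If $\lambda\le D/2$, apply Theorem 1 with $\mathcal K=\{k\}$, $\alpha=1/2$, $p_e=\lambda/D$ and $y_T=\lambda$. The array $y$ is admissible by (2). All designs with these parameters have the same number of hyperedges, so $\mathbb G(p\mid y)$ is uniform.

If $\lambda>D/2$, apply the first case to the admissible index $D-\lambda$ and take complements in $\mathcal E$. ∎

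*Proof of Corollary 2.* The first assertion follows from Corollary 1. If $qD\le(1-\gamma)\lambda$, then by Chebyshev's inequality any fixed $t$-set has degree below $\lambda$ with probability tending to one. ∎

*Proof of Proposition 1.* Choose $\lfloor\sqrt n\rfloor$ pairwise disjoint $t$-sets. Split the degree of each into a shared part, counting the hyperedges which contain another chosen set, and a private part.

Each shared part has variance $O(\lambda n^{-1/2})$. By the inequalities of Chebyshev and Markov, with probability tending to one at least half of the shared parts are within $\sqrt\lambda$ of their means.

The private parts are binomial variables of variance $\Theta(\lambda)$, independent of each other and of the shared parts. For small $c$, the standard lower bound for binomial tails shows that each deviates from its mean by $2c\sqrt{\lambda\log n}$, in either prescribed direction, with probability at least $n^{-1/4}$. Hence, with probability tending to one, some $t$-degree exceeds $\lambda$ and another is below $\lambda$. This rules out both inclusions. ∎
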